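\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\allowdisplaybreaks

\title{Efficient estimation and inference for varying coefficients under informative observation times, without an intensity model}
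\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When visit times depend on earlier outcomes, varying coefficients are usually estimated by inverse intensity weighting. Gu, Xu and Sang (2026) obtained the convergence rate and asymptotic normality of such an estimator under a proportional intensity model. We show that weighting can lose an arbitrarily large factor in variance, and that the intensity model is not needed. Our estimator uses weights only at low frequencies and recovers the high frequencies from unweighted statistics of each subject's whole record. It attains the optimal rate, without knowledge of the smoothness, whenever valid weights exist. For ignorable visit processes, under smoothness and finite information conditions, we determine the exact local minimax constant for integrated squared error. The estimator attains it with no model for the visits, the dropout or the errors, although the lower bound treats all three as known. We also construct an asymptotically normal estimator, with confidence intervals, whose variance can be brought arbitrarily close to the pointwise information bound.
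\end{abstract}

\section{Introduction}

In many cohort studies the effect of a covariate changes over follow-up, and the outcome is measured at times that respond to its earlier values. A patient whose cognitive score has worsened, for instance, may be recalled sooner than one who is stable. This feedback raises two questions: how to remove the bias it causes, and how much precision must be given up in doing so. Weighting each visit by its inverse intensity answers the first question, but it discounts the subjects who are measured most often. This article addresses the second.

For noninformative visits the varying coefficient model is well understood. \citet{hoover} introduced smoothing estimators for longitudinal data, and \citet{huang} proved asymptotic normality for splines. Minimax rates for the mean function are given by \citet{cai} and \citet{patilea}. \citet{wang} and \citet{chen} showed how within-subject correlation can be used to lower the variance.

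For informative visits, \citet{lin} proposed inverse intensity weighting, and \citet{sang} applied it to mean and covariance functions. The closest work to ours is \citet{gu}. Under a proportional intensity model with a smooth baseline, their Theorem 4.1 gives the rate $n^{-p/(2p+1)}$ for a weighted spline estimator of coefficients of known smoothness $p\ge2$. Their Theorem 4.2 states pointwise normality for undersmoothed splines whose dimension $q$ satisfies $q^4\log n=o(n)$. Neither result concerns efficiency. Augmented weighting has been developed for finite-dimensional mean models \citep{pullenayegum,smith,gao}. Likelihood methods avoid weights, but they specify the outcome distribution, for example as Gaussian or Gauss--Markov \citep{lipsitz,aue}.

We improve both theorems of \citet{gu}. First, we obtain their rate for every integer $p\ge1$ with a single estimator and no smoothness of the baseline intensity. Second, we replace the rate by the exact minimax constant. It is governed by the Fisher information $\cI(t)$ of the model in which everything but the coefficients is known, and the same estimator attains it without an intensity model. Third, we prove asymptotic normality for $q=o(n^{1/2})$, including the rate-optimal order of $q$, with a normalized variance arbitrarily close to $\cI(t)^{-1}$. The last two results require ignorable visits, finite Fisher information and a smoothness condition on the distribution of the data, which \citet{gu} do not impose. To our knowledge they are the first sharp efficiency results for nonparametric varying coefficients under informative visits.

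The argument rests on one observation. The mean of an unweighted statistic is biased, and it depends on the whole coefficient curve through the feedback. Nevertheless, its $p$th derivative is a matrix multiple of $\beta^{(p)}(t)$ plus a term that is negligible at high frequencies. Weights are therefore needed only at low frequencies, which contribute little to the risk, and there even the first visits alone are accurate enough.

Several ingredients are borrowed. The constant has the form found by \citet{pinsker}, and Fisher information enters it for independent observations in \citet{golubev} and \citet{efromovich}. The lower bound follows the van Trees approach of \citet{belitser}. We also use linear aggregation \citep{nemirovski,rigollet}, polynomial boundary correction \citep{eubank} and approximation of a score by many moments \citep{newey}. The derivative identity is an elementary analogue of the linearization of \citet{bony}. Correcting a precise but biased fit by a simple unbiased one appears in \citet{kallus}.

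Section~\ref{sec:setup} describes the model and Section~\ref{sec:est} the estimator. Section~\ref{sec:theory} states the results, Section~\ref{sec:example} quantifies the gain over weighting, and Section~\ref{sec:disc} discusses limitations. The proofs follow in the Supplementary material.

\section{Preliminary setup}\label{sec:setup}

\subsection{Data and outcome model}

Rescale the study period to $[0,1]$. Each of $n$ independent and identically distributed subjects follows
\[
Y(t)=\beta(t)^\T X(t)+U(t),\qquad U(t)=b(t)+\epsilon(t).
\]
Here $X(t)\in\R^d$, and the random effect $b$ and the measurement error $\epsilon$ have mean zero and are jointly independent of $X$. A subject is seen at times $0<t_1<\dots<t_m<1$, where $m\ge0$ is random. Write $X_j,Y_j,U_j$ for the values at $t_j$, and $O=(t_j,X_j,Y_j)_{j\le m}$ for the record. A subject index $i$ is added when needed.

Let $\zeta_j$ be a quantity attached to the $j$th visit, possibly depending on the whole record. We define $\nu_t(\zeta)$ by
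\[
E\sum_{j\le m}h(t_j)\zeta_j=\int_0^1h(t)\,\nu_t(\zeta)\,dt\qquad\text{for all bounded }h .
\]
Thus $\nu_t(1)$ is the mean visit rate. We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|$ and $\|\cdot\|_I$ for the $L^2$ norms on $[0,1]$ and on an interval $I$, and $\cH^p$ for the Sobolev space of functions with $p$ derivatives in $L^2$. Throughout, $p\ge1$ is an integer, $M$ is a fixed constant, and $c,C$ denote positive constants free of $n$.

\subsection{Weighting}

\begin{assumption}\label{a:w}
There are weights $w_j\in[0,M]$, functions of $O$, such that for almost every $t$,
\[
\nu_t(wXU)=0,\qquad G(t):=\nu_t(wXX^\T)\succeq M^{-1}\Id .
\]
\end{assumption}

The weights may be estimated. Let $\cW$ be the event that $|\widehat w_{ij}-w_{ij}|\le w_{ij}n^{-1/2}\log n$ for all $i,j$. For known weights $\cW$ always occurs. The noise level of the weighted estimating function is
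\[
V_w(t)=G(t)^{-1}\Omega(t)G(t)^{-1},\qquad \Omega(t)=\nu_t(w^2U^2XX^\T).
\]

In \citet{gu}, visits have intensity $\lambda_0(t)\exp\{\gamma^\T g(t)\}$ until a censoring time $C^*$. The vector $g(t)$ is a bounded function of the observed past, $\lambda_0$ is bounded above and away from zero, and $E\{X(t)X(t)^\T\}\succeq c\,\Id$. We read their conditions as including two that weighting needs in any case: given the past, the intensity is free of the current covariate as well as the current outcome, and $P(C^*\ge1\mid X)\ge c$. For $w_j=\exp\{-\gamma^\T g(t_j)\}$ we then have
\[
\nu_t(wXU)=\lambda_0(t)E\{\one(C^*\ge t)X(t)U(t)\}=0,\quad
G(t)=\lambda_0(t)E\{\one(C^*\ge t)X(t)X(t)^\T\},
\]
so Assumption~\ref{a:w} holds. As in \citet{buzkova}, $\lambda_0$ need not be estimated. Root-$n$ consistency of the partial likelihood estimator of $\gamma$, which \citet{gu} also use, gives $P(\cW)\to1$.

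\subsection{Ignorable visits and Fisher information}

Let $\cT_m=\{\bt:0<t_1<\dots<t_m<1\}$. For $\bt\in\cT_m$, let $f_\bt$ be the density of $\{U(t_j)\}_{j\le m}$ and $\Gamma_\bt$ the law of $\{X(t_j)\}_{j\le m}$. For $v,x\in(\R^d)^m$ put $v\cdot x=(v_j^\T x_j)_{j\le m}$, and let $\beta(\bt)=\{\beta(t_j)\}_{j\le m}$.

\begin{assumption}\label{a:ign}
For every continuous $\beta$, the law of $O$ on the event of $m\ge1$ visits is
\begin{equation}\label{eq:lik}
a_m(\bt,x,y)\,f_\bt\{y-\beta(\bt)\cdot x\}\,dy\,\Gamma_\bt(dx)\,d\bt,\qquad 0\le a_m\le M^m .
\end{equation}
None of $a_m$, $f_\bt$, $\Gamma_\bt$ and $P(m=0)$ depends on $\beta$, and Assumption~\ref{a:w} holds with the same weights for all such $\beta$.
\end{assumption}

Call a design \emph{sequential} if, given the complete trajectories, visits and dropout have bounded intensities that depend only on time, the covariates and the record so far. Such a design has the form \eqref{eq:lik}, with $a_m$ the conditional density of the visit times. A recorded dropout time adds no information, since its law given $O$ is free of $\beta$.

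In a sequential design the first visit time is independent of $U$ given $X$. Suppose that its intensity is bounded away from zero and that $E\{X(t)X(t)^\T\}\succeq c\,\Id$. Then Assumption~\ref{a:w} holds with the known weights
\begin{equation}\label{eq:first}
w_j=\one(j=1).
\end{equation}
This choice needs no intensity model and no positivity after the first visit, and it permits outcome-dependent dropout.

Under Assumption~\ref{a:ign} we fix a version of $\nu_t$ for every $t$: set $t_j=t$ in \eqref{eq:lik}, integrate $\zeta_j$ over the other variables, and sum over $j$ and $m$. The score of visit $j$ and the information density are
\[
\ell_j=-X_j\,\partial_j\log f_\bt(U_1,\dots,U_m),\qquad \cI_\beta(t)=\nu_t(\ell\ell^\T).
\]
The score involves later visits as well as earlier ones. The information depends on $\beta$ because the visits do.

\section{Estimation procedure}\label{sec:est}

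Split the subjects into groups of sizes $n_1=n-n_2$ and $n_2=\lfloor n/\log n\rfloor$. The first group builds a small space of curves, and the second selects a curve from it. Estimated weights for the first group must use that group only.

\subsection{Weighted pilot and unweighted statistics}

Divide $[0,1]$ into $q_0=\lceil n^{1/2}\rceil$ equal bins. On a bin $B$, the pilot estimator from a given group is
\[
\widetilde\beta=\Big(\sum_{t_{ij}\in B}\widehat w_{ij}X_{ij}X_{ij}^\T\Big)^{-1}\sum_{t_{ij}\in B}\widehat w_{ij}X_{ij}Y_{ij},
\]
or zero if the matrix is singular. Denote the two pilots by $\widetilde\beta_1$ and $\widetilde\beta_2$.

A \emph{test function} is a pair $(m,j)$ with $j\le m$, together with a function $\varphi\in C_c^\infty(\cT_m\times\R^{dm}\times\R^m)$. Its value is $\varphi(O)$ at the $j$th visit of a subject with exactly $m$ visits, and zero at every other visit. Fix a sequence $\varphi_1,\varphi_2,\dots$ of test functions whose span, for each $(m,j)$, is uniformly dense in the continuous functions of compact support. Dyadic translates and dilates of a smooth partition of unity will do. From the first group form the unweighted measures
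\[
D_l=n_1^{-1}\sum_{i,j}\varphi_{l,ij}\,\delta_{t_{ij}},
\]
where $\varphi_{l,ij}$ is the value of $\varphi_l$ at visit $j$ of subject $i$, and $\delta_t$ is a point mass.

\subsection{Estimation of varying coefficients}

For an interval $I$, let $e_{I1},e_{I2},\dots$ be the real orthonormal trigonometric basis of $L^2(I)$, extended by zero, with frequencies $\omega_{Ik}=2\pi\lfloor k/2\rfloor/|I|$. For a function or finite measure $h$ define
\[
T_{I,\omega,l}\,h=\sum_{k:\,\omega_{Ik}\le\omega}\omega_{Ik}^{\,l}\,\langle h,e_{Ik}\rangle\,e_{Ik},\qquad 0^0=1 .
\]
Put $L_n=\lceil\log n\rceil$. Consider the functions $t^l\one_I(t)$ and $T_{I,\omega,l}h$, where
\begin{itemize}
\item $I\subset[0,1]$ is a dyadic interval of length at least $1/L_n$, and $0\le l\le L_n$;
\item $\omega$ belongs to the grid $\{(1+1/L_n)^k:0\le k\le L_n^2\}$;
\item $h$ is a coordinate of $\widetilde\beta_1$, one of $D_1,\dots,D_{L_n}$, or one of $1,t,\dots,t^{L_n}$.
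\end{itemize}
Let $\cV$ be the space of $\R^d$-valued curves whose coordinates lie in their span. Its dimension is $O(\log^5n)$. The estimator $\widehat\beta$ is the $L^2$ projection of $\widetilde\beta_2$ onto $\cV$, rescaled to have norm $\log n$ if its norm is larger. It does not use $p$, $f_\bt$ or $a_m$.

\section{Asymptotic properties and inference}\label{sec:theory}

\subsection{Regularity conditions and asymptotic properties}

\begin{assumption}\label{a:mom}
We have $\sup_t|X(t)|\le M$, and $\nu_t\{e^m(1+U^2)\}\le M$ for almost every $t$.
\end{assumption}

\begin{assumption}\label{a:fisher}
For some $s_0>2$ and all $m$, $\bt$ and $j$, the function $f_\bt^{1/2}$ is weakly differentiable, $\int(\partial_jf_\bt^{1/2})^2\le M$, and $\int|u_j|^{s_0}f_\bt(u)\,du\le M$.
\end{assumption}

\begin{assumption}\label{a:smooth}
For each test function $\varphi$, the function
\[
F_\varphi(\bt,v)=\iint\varphi(\bt,x,y)\,a_m(\bt,x,y)\,f_\bt(y-v\cdot x)\,dy\,\Gamma_\bt(dx)
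\]
is $p$ times continuously differentiable on $\cT_m\times\R^{dm}$.
\end{assumption}

Assumption~\ref{a:mom} follows from the conditions of \citet{gu}. Their intensity is bounded, so the numbers of visits before and after $t$ are dominated by Poisson variables. H\"older's inequality and their moment of order greater than two then give the bound.

The information bound in Assumption~\ref{a:fisher} holds for any law of $b$ if the measurement errors are independent of each other and of $b$ and have bounded location information. This is because convolution does not increase Fisher information.

Assumption~\ref{a:smooth} concerns distinct visit times only. For time-independent covariates it follows by differentiation under the integral if $f_\bt(u)$ is $C^p$ in $(\bt,u)$ and $a_m$ is $C^p$ in $\bt$ with locally bounded derivatives. No regularity of $a_m$ in the outcomes is needed. The condition on $f_\bt$ holds for Gaussian $U$ with nondegenerate measurement error if its variance is $C^p$ and its covariance is $C^p$ off the diagonal, so $b$ may be a Brownian motion. The condition on $a_m$ holds in the proportional intensity model if $\lambda_0\in C^p$, $g$ is a bounded function of previously recorded values, and censoring is independent with a distribution function that is $C^p$ on $(0,1)$. Covariates with $p$ bounded continuous derivatives are covered in the same way if $a_m$ is $C^p$ in $(\bt,x)$.

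The first theorem uses only the weights and the moment bound, so it applies in the model of \citet{gu}.

\begin{theorem}\label{thm:rate}
Suppose that Assumptions~\ref{a:w} and \ref{a:mom} hold and that $\|\beta\|+\|\beta^{(p)}\|\le R$. There is $C=C(M,d,p,R)$ such that, for $n\ge C$,
\begin{equation}\label{eq:oracle}
\|\widehat\beta-\beta\|^2\le\min_{h\in\cV}\|h-\beta\|^2+\mathcal R_n,\qquad E(\mathcal R_n\one_\cW)\le Cn^{-1}\log^6n,
\end{equation}
and $E(\|\widehat\beta-\beta\|^2\one_\cW)\le Cn^{-2p/(2p+1)}$.
\end{theorem}

\begin{remark}
The proof of \eqref{eq:oracle} is unchanged if up to $\log^5n$ other curves computed from the first group are added to $\cV$. Adding spline fits of \citet{gu} makes the squared error of $\widehat\beta$ at most that of the best of them plus $\mathcal R_n$.
\end{remark}

Since the information depends on $\beta$, the exact constant is local. For $\beta_0\in\cH^p$ and $Q,\delta>0$, let
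\[
\Theta(\delta)=\{\beta\in\cH^p:\ \|\beta-\beta_0\|_\infty\le\delta,\ \|(\beta-\beta_0)^{(p)}\|^2\le Q\},
\]
and put
\[
\bar v=\int_0^1\tr\cI_{\beta_0}(t)^{-1}dt,\qquad
P^*=\{(2p+1)Q\}^{1/(2p+1)}\Big\{\frac{p\,\bar v}{\pi(p+1)}\Big\}^{2p/(2p+1)} .
\]

\begin{theorem}\label{thm:sharp}
Under Assumptions~\ref{a:w}--\ref{a:fisher}, $\cI_\beta(t)$ is invertible and $\cI_\beta(t)^{-1}\preceq V_w(t)$ for almost every $t$. Moreover, the following hold.

\emph{(i)} For every $\delta>0$,
\[
\liminf_{n\to\infty}\ \inf_{\bar\beta}\ \sup_{\beta\in\Theta(\delta)}n^{2p/(2p+1)}E_\beta\|\bar\beta-\beta\|^2\ge P^*,
\]
where the estimator $\bar\beta$ may use $a_m$, $f_\bt$, $\Gamma_\bt$, $\beta_0$, $p$ and $Q$.

\emph{(ii)} If Assumption~\ref{a:smooth} also holds, then
\[
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\beta\in\Theta(\delta)}n^{2p/(2p+1)}E_\beta(\|\widehat\beta-\beta\|^2\one_\cW)\le P^* .
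\]
\end{theorem}

\begin{remark}
With the weights \eqref{eq:first} the indicator $\one_\cW$ disappears. One estimator, which fits no intensity model, is then exactly minimax for every $(\beta_0,p,Q)$ and every design covered by the theorem. The choice of valid weights has no effect on $P^*$.
\end{remark}

\subsection{Inference on varying coefficients}

For inference at a point $t$ we use a simpler estimator with two resolutions. Here $\widetilde\beta$ and the $D_l$ are computed from all $n$ subjects. Let $\Pi_q$ be the $L^2$ projection onto splines of order $z\ge p+1$ with $q$ equal subintervals. Let $K_q(t,s)$ be its kernel and put $k_q=K_q(t,t)$, which is of order $q$.

Fix $L$, and let $\varphi=(\varphi_1,\dots,\varphi_L)^\T$ and $D=(D_1,\dots,D_L)^\T$. Define
\begin{gather*}
A=\nu_t(\varphi\ell^\T),\qquad S=\nu_t(\varphi\varphi^\T),\qquad S_+=S+L^{-1}\Id,\\
W=(A^\T S_+^{-1}A)^{-1}A^\T S_+^{-1},\qquad V_L(t)=WSW^\T .
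\end{gather*}
Fix an integer $N\ge1$ and take $q=Nr$. Given an estimator $\widehat W$ of $W$, set
\[
\check\beta(t)=\Pi_r\widetilde\beta(t)+\widehat W\int\{K_q(t,s)-K_r(t,s)\}\,D(ds).
\]
Weights enter only at the coarse resolution $r$. For $N=1$ this is a purely weighted spline estimator.

\begin{theorem}\label{thm:normal}
Suppose that Assumptions~\ref{a:w}--\ref{a:smooth} hold, $P(\cW)\to1$, and $\beta\in\cH^p$ has a bounded $p$th derivative. Let $n=O(q^{2p+1})$ and $q=o(n^{1/2})$. For almost every $t$ the following hold.

\emph{(i)} For all large $L$ the matrix $W$ exists. If $\widehat W\to W$ in probability, then
\[
\Sigma_n^{-1/2}\{\check\beta(t)-\Pi_q\beta(t)\}\rightsquigarrow\mathcal N(0,\Id),\qquad
\Sigma_n=\frac{k_rV_w(t)+(k_q-k_r)V_L(t)}{n}.
\]
The bias $\Pi_q\beta(t)-\beta(t)$ is $O(q^{-p})$ and does not depend on $N$ or $L$. Furthermore,
\[
\lim_{N,L\to\infty}\ \limsup_{n\to\infty}\ \big|n\Sigma_n/k_q-\cI_\beta(t)^{-1}\big|=0 .
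\]

\emph{(ii)} Let $\beta_\theta=\beta+\theta K_q(t,\cdot)/(nk_q)^{1/2}$ for $\theta\in\R^d$. For every $u\in\R^d$ and every sequence of estimators $\tau_n$,
\[
\lim_{R\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\theta|\le R}\ \frac n{k_q}E_{\beta_\theta}\{\tau_n-u^\T\beta_\theta(t)\}^2\ge u^\T\cI_\beta(t)^{-1}u .
\]
\end{theorem}

\begin{remark}
Our $\Omega$ keeps $U^2$ inside the weighted expectation. The variance formula in Theorem 4.2 of \citet{gu} has the marginal variance of $U(t)$ in its place. The two need not agree, since earlier outcomes determine the weight and are informative about $b(t)^2$.
\end{remark}

The unknown matrices can also be estimated without an intensity model. Let $\widehat U_{ij}$ be the residuals from $\Pi_{\lceil n^{1/4}\rceil}\widetilde\beta$. Put $h_n=1/\log n$ and
\[
\widehat\nu_t(\zeta)=(2nh_n)^{-1}\sum_{i,j}\zeta_{ij}\one(|t_{ij}-t|\le h_n).
\]
Define $\widehat G$, $\widehat\Omega$ and $\widehat S$ by substituting $\widehat\nu_t$, $\widehat w$ and $\widehat U$ in the definitions.

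To estimate $A$, let $\varpi_k$ be the subdensity of $(t_1,\dots,t_k,U_1,\dots,U_k)$ on $\{m\ge k\}$, and let $\varpi_k^-$ be the same with $U_k$ omitted. Estimate both from the residuals, using a smooth compactly supported kernel and bandwidth $h_n$. Set
\[
\widehat\ell_j=-X_j\sum_{k=j}^m\partial_{u_j}\log(\widehat\varpi_k/\widehat\varpi_k^-),\qquad \widehat A=\widehat\nu_t(\varphi\widehat\ell^{\,\T}),
\]
where the estimates are evaluated at the subject's times and residuals.

\begin{proposition}\label{prop:plug}
Under the conditions of Theorem~\ref{thm:normal}, $\widehat G$, $\widehat\Omega$ and $\widehat S$ are consistent for almost every $t$. Suppose also that the design is sequential and that all $\varpi_k$ and $\varpi_k^-$ are positive and continuous, with continuous first derivatives in $u$. Then $\widehat A$ is consistent.
\end{proposition}

Substitution gives $\widehat W$ and $\widehat\Sigma_n$. If $n=o(q^{2p+1})$, the interval $\check\beta_k(t)\pm z_{1-\alpha/2}\widehat\Sigma_{n,kk}^{1/2}$, with $z_{1-\alpha/2}$ the normal quantile, covers $\beta_k(t)$ with probability tending to $1-\alpha$.

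\section{Comparison with inverse intensity weighting}\label{sec:example}

The gain can be unbounded even when the proportional intensity model is correct and known. Let $d=1$, $X=1$ and $\beta_0=0$, with no dropout. Let $b$ be a random intercept, and let $b$ and the errors be independent standard normal variables. The intensity $\lambda(t)$ equals $1$ until the first visit. Afterwards it equals $\Lambda>1$ if $Y_1>0$, and $1$ otherwise. This design satisfies the conditions of \citet{gu} and Assumptions~\ref{a:w}--\ref{a:smooth}.

For $w=1/\lambda$ we have $V_w(t)=E\{U(t)^2/\lambda(t)\}$. Augmented weighting subtracts from $U(t)$ a prediction $\chi(t)$ based on the past. Since $\epsilon(t)$ is independent of $b$ and of the past, every prediction, including $\chi=0$, leaves the noise level
\[
E\big[\{U(t)-\chi(t)\}^2/\lambda(t)\big]\ge E\{1/\lambda(t)\}\ge1/2 .
\]

Given $O$, the intercept is normal with mean $\sum_kU_k/(m+1)$ and variance $1/(m+1)$. Hence $\ell_j=E(\epsilon_j\mid O)$ and $E(\epsilon_j^2\mid O)=\ell_j^2+1/(m+1)$. Because $\nu_t(\epsilon^2)=\nu_t(1)=E\lambda(t)$,
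\[
\cI_0(t)=\nu_t\Big(\frac m{m+1}\Big)\ge\frac{E\lambda(t)}2=\frac12+\frac{(\Lambda-1)(1-e^{-t})}4 .
\]
Thus $\bar v=O(\Lambda^{-1}\log\Lambda)$ as $\Lambda\to\infty$. The integrated noise level of weighting, with or without augmentation, exceeds the one attained in Theorem~\ref{thm:sharp} by a factor of order at least $\Lambda/\log\Lambda$.

\section{Discussion}\label{sec:disc}

Under our conditions, not knowing the visit mechanism or the error distribution has no first-order cost for estimating varying coefficients. The results also cover sequential outcome-dependent dropout, which \citet{gu} left for future work, and they need no dropout weights.

The limits are taken with $a_m$, $f_\bt$ and $\Gamma_\bt$ fixed, and we have not studied finite-sample performance. The space $\cV$ was chosen for generality, and in moderate samples a few well-chosen test functions would be more realistic. First visits are rare late in follow-up, so intensity weights may still give the better pilot when a credible model is available. We do not know how far Assumption~\ref{a:smooth} can be weakened before the constant changes.

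\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{The pilot estimator and proof of Theorem~\ref{thm:rate}}

Consider a group of size $n'\in[n/(2\log n),n]$. Write $\av_B(\zeta)=(q_0/n')\sum_{t_{ij}\in B}\zeta_{ij}$. Let $\bar G$ be the binwise average of $G$, and put $\xi=\bar G^{-1}\av_B(wXU)$ on $B$.

\begin{lemma}\label{l:pilot}
Let Assumptions~\ref{a:w} and \ref{a:mom} hold and $\beta\in\cH^1$. Then $E\xi=0$ and $E\langle\xi,h\rangle^2\le C\|h\|^2/n'$ for all $h\in L^2$. For large $n$ there is an event $\cG$ with $P(\cG^c)\le C/n$ such that $\eta=\widetilde\beta-\beta-\xi$ satisfies
\[
E\big(\sup\nolimits_B|\eta|^2\,\one_{\cG\cap\cW}\big)\le C\big(n^{-1}\log^3n+q_0^{-1}\|\beta'\|_B^2\big)
\]
for every bin $B$. In particular, $E(\|\eta\|^2\one_{\cG\cap\cW})\le C(\log^3n+\|\beta'\|^2)/n$.
\end{lemma}

\begin{proof}
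By the Cauchy--Schwarz inequality and Assumption~\ref{a:mom},
\[
E\Big\{\sum_j|h(t_j)|(1+|U_j|)\Big\}^2\le2E\Big\{m\sum_j|h(t_j)|^2(1+U_j^2)\Big\}\le C\|h\|^2 .
\]
Together with $\nu_t(wXU)=0$, this gives the claims on $\xi$, since binwise averaging does not increase $\|h\|$. It also gives $E|\av_B(wXU)|^2\le Cq_0/n'$ and $E\{\av_B(|U|)\}^2\le C$.

Let $Z$ be an entry of $\sum_{t_j\in B}w_jX_jX_j^\T$ for one subject. Since $m^{k-1}\le(k-1)!\,e^m$, we have $E|Z|^k\le C^kk!/q_0$. By Bernstein's inequality and a union bound, the event
\[
\cG=\Big\{\max_B|\av_B(wXX^\T)-\bar G|\le C(q_0\log n/n')^{1/2}\Big\}
\]
has probability at least $1-C/n$. On $\cG\cap\cW$ the same bound, with a larger $C$, holds for $\widehat G_B=\av_B(\widehat wXX^\T)$. So $\widehat G_B$ and its inverse are bounded there. For $t\in B$,
\begin{align*}
\eta(t)={}&\widehat G_B^{-1}\av_B[\widehat wXX^\T\{\beta(\cdot)-\beta(t)\}]+\widehat G_B^{-1}\av_B\{(\widehat w-w)XU\}\\
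&+(\widehat G_B^{-1}-\bar G^{-1})\av_B(wXU).
\end{align*}
The first term is at most $C$ times the oscillation of $\beta$ on $B$, hence at most $Cq_0^{-1/2}\|\beta'\|_B$. On $\cG\cap\cW$ the other two have second moments at most $Cn^{-1}\log^2n$ and $C(q_0/n')^2\log n\le Cn^{-1}\log^3n$.
\end{proof}

For $h\in\cH^p$ and an interval $I$, subtract from $h^{(p)}$ its mean over $I$, and let $h^\circ$ be the periodic $p$-fold antiderivative of the result with mean zero on $I$. Then $P_h=h-h^\circ$ is a polynomial of degree at most $p$. For any bounded function $\sigma$ with $\sigma(0)=0$,
\begin{equation}\label{eq:per}
\sum_k\sigma(\omega_{Ik})^2|\langle h^\circ,e_{Ik}\rangle|^2=\sum_{k\ge2}\sigma(\omega_{Ik})^2\omega_{Ik}^{-2p}|\langle h^{(p)},e_{Ik}\rangle|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By interpolation, $\|\beta'\|\le C$. Attach the group number to the objects of Lemma~\ref{l:pilot}, and let $\Pi_\cV$ be the projection onto $\cV$. Once $\log n\ge R$, the final rescaling cannot increase the loss, so
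\[
\|\widehat\beta-\beta\|^2\le\|\Pi_\cV\beta-\beta\|^2+2\|\Pi_\cV\xi_2\|^2+2\|\eta_2\|^2 .
\]
The space $\cV$ is independent of $\xi_2$. Summing over an orthonormal basis of $\cV$ gives $E\|\Pi_\cV\xi_2\|^2\le Cn_2^{-1}\log^5n$. Outside $\cG_2$ the loss is at most $4\log^2n$. This proves \eqref{eq:oracle}. Since $0\in\cV$, it follows that every random $h\in\cV$ satisfies
\begin{equation}\label{eq:cand}
E(\|\widehat\beta-\beta\|^2\one_\cW)\le E(\|h-\beta\|^2\one_{\cG_1\cap\cW})+Cn^{-1}\log^6n .
\end{equation}
Take $I=[0,1]$, a grid point $\omega\asymp n^{1/(2p+1)}$, and $h=P_\beta+T_{I,\omega,0}(\widetilde\beta_1-P_\beta)$. By \eqref{eq:per} and Lemma~\ref{l:pilot}, the first term on the right of \eqref{eq:cand} is at most $C(\omega^{-2p}+\omega/n+n^{-1}\log^3n)$.
\end{proof}

\subsection{Information and test functions}

From now on Assumptions~\ref{a:w}--\ref{a:fisher} hold. We repeatedly use $a_m\le M^m$ together with
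\begin{equation}\label{eq:simplex}
\int_{\cT_m}\sum_jh(t_j)\,d\bt=\frac{\int h}{(m-1)!},\qquad
\int_{\cT_m}\sum_{j\ne k}h(t_j,t_k)\,d\bt=\frac{\iint h}{(m-2)!}.
\end{equation}
In particular, the bound in Assumption~\ref{a:mom} holds uniformly in $\beta$. Let $\zeta_j$ and $\zeta_j'$ have second moments under $f_\bt\,du\,d\Gamma_\bt$ that are bounded uniformly in $m$, $\bt$ and $j$. Then \eqref{eq:simplex} and the Cauchy--Schwarz inequality show that $\nu_t(|\zeta||\zeta'|)\le C$ and
\begin{equation}\label{eq:pair}
E\sum_{j\ne k}h(t_j,t_k)|\zeta_j||\zeta_k'|\le C\iint h\qquad(h\ge0).
\end{equation}
This applies to $\ell$, to $wXU$ and to test functions.

\begin{lemma}\label{l:info}
Let $\beta$, $\beta_0$ and $\psi$ be continuous.

\emph{(a)} The law of $O$ under $\beta+s\psi$ is continuously differentiable in quadratic mean in $s$. At $s=0$ its score is $\sum_j\psi(t_j)^\T\ell_j$, and its Fisher information is
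\[
\int\psi^\T\cI_\beta\psi+\iint\psi(t)^\T\mathcal J_\beta(t,t')\psi(t')\,dt\,dt',
\]
where $\cI_\beta$ and the kernel $\mathcal J_\beta$ are bounded uniformly in $\beta$.

\emph{(b)} There are uniformly bounded functions $c_\delta$, decreasing pointwise to zero as $\delta\downarrow0$, such that $|\cI_\beta(t)-\cI_{\beta_0}(t)|\le c_\delta(t)$ whenever $\|\beta-\beta_0\|_\infty\le\delta$.

\emph{(c)} For almost every $t$, $\cI_\beta(t)$ is invertible and $\cI_\beta(t)^{-1}\preceq V_w(t)\preceq C\,\Id$.
\end{lemma}

\begin{proof}
(a) By Assumption~\ref{a:fisher}, translation of $f_\bt^{1/2}$ is continuously differentiable in $L^2(\R^m)$. The difference quotients in the direction $\psi(\bt)\cdot x$ have norm at most $Cm$. Multiply by $a_m^{1/2}$ and apply dominated convergence, using $\sum_mM^mm^2/m!<\infty$. The information formula separates the terms $j=k$ and $j\ne k$ in the squared score, and \eqref{eq:pair} bounds the kernel.

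(b) Let $\phi_{\bt j}=(\partial_jf_\bt^{1/2})^2$. The matrix $\cI_\beta(t)$ is a sum of integrals of $4x_jx_j^\T a_m\,\phi_{\bt j}\{y-\beta(\bt)\cdot x\}$. So we may take
\[
c_\delta(t)=C\sum_mM^m\sum_j\int_{t_j=t}\ \sup_{\max_k|u_k|\le M\delta}\|\phi_{\bt j}(\cdot-u)-\phi_{\bt j}\|_{L^1}\,d\bt_{-j},
\]
where $\bt_{-j}$ omits $t_j$. Continuity of translation in $L^1$ and dominated convergence give the claim.

(c) For a continuous scalar $h$, let $Z=\sum_jh(t_j)w_jX_j\{Y_j-X_j^\T\beta(t_j)\}$. Assumption~\ref{a:w} at $\beta+s\psi$ gives
\[
E_{\beta+s\psi}Z=s\,E_{\beta+s\psi}\sum_jh(t_j)w_jX_jX_j^\T\psi(t_j).
\]
Both statistics have bounded second moments for $|s|\le1$. By (a), their expectations can therefore be differentiated at zero by multiplying by the score. With \eqref{eq:pair} this yields
\[
\Big|\int h(t)\{\nu_t(wXU\ell^\T)-G(t)\}\psi(t)\,dt\Big|\le C\int|h|\int|\psi| .
\]
The inequality extends to bounded measurable $h$ and $\psi$. Taking indicators of shrinking intervals gives $\nu_t(wXU\ell^\T)=G(t)$ almost everywhere. By the Cauchy--Schwarz inequality, $(u^\T v)^2\le(u^\T V_wu)(v^\T\cI_\beta v)$ for all $u,v$. Since $V_w$ is bounded, $v=u$ gives invertibility, and $v=\cI_\beta^{-1}u$ gives the ordering.
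\end{proof}

The next lemma describes the effect of informative visits on unweighted statistics. Note that $ED_l(dt)=\nu_t(\varphi_l)\,dt$.

\begin{lemma}\label{l:chain}
Let Assumption~\ref{a:smooth} hold, and let the coordinates of $\varphi$ be finite sums of test functions. For $\beta\in\cH^p$ put $\mu_\beta(t)=\nu_t(\varphi)$, $A_\beta(t)=\nu_t(\varphi\ell^\T)$ and $S_\beta(t)=\nu_t(\varphi\varphi^\T)$. Then $\mu_\beta\in\cH^p$ and
\begin{equation}\label{eq:chain}
\mu_\beta^{(p)}=A_\beta\,\beta^{(p)}+\rho_\beta ,
\end{equation}
where $A_\beta$, $S_\beta$ and $\rho_\beta$ are continuous. If $\beta_n$ is bounded in $\cH^p$ and $\beta_n\to\beta_0$ uniformly, then $A_{\beta_n}$, $S_{\beta_n}$ and $\rho_{\beta_n}$ converge uniformly to their values at $\beta_0$.
\end{lemma}

\begin{proof}
By linearity, take one test function with indices $(m,j)$. The function $F_\varphi$ vanishes for $\bt$ outside a compact subset of $\cT_m$, so its extension by zero is $C^p$. Let $\Phi_\beta(t,v)$ be the integral of $F_\varphi$ over $\bt_{-j}$, with $t_j=t$, $v_j=v$ and $v_k=\beta(t_k)$ for $k\ne j$. Then $\Phi_\beta$ is $C^p$ in $(t,v)$, and
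\[
\mu_\beta(t)=\Phi_\beta\{t,\beta(t)\}.
\]
No derivative falls on the values $\beta(t_k)$ with $k\ne j$. Hence uniform convergence of $\beta_n$ implies that $\Phi_{\beta_n}\to\Phi_{\beta_0}$, with all derivatives up to order $p$, uniformly on compact sets.

Since $\partial_jf_\bt\in L^1$ and $\varphi a_m$ is bounded, we may differentiate $F_\varphi$ in $v_j$ under the integral. This gives $\partial_v\Phi_\beta\{t,\beta(t)\}=A_\beta(t)$. The chain rule now yields \eqref{eq:chain}, where $\rho_\beta$ is a polynomial in $\beta',\dots,\beta^{(p-1)}$ and in the derivatives of $\Phi_\beta$ of order at most $p$ at $\{t,\beta(t)\}$. The embedding of $\cH^p$ in $C^{p-1}$ is compact, so $\beta_n^{(k)}\to\beta_0^{(k)}$ uniformly for $k<p$. This proves the claims on $A$ and $\rho$. The entries of $\varphi\varphi^\T$ are again sums of test functions, so the representation of $\mu_\beta$ also applies to $S_\beta$.
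\end{proof}

\begin{lemma}\label{l:dense}
If $\cI_\beta(t)$ is invertible, then $W$ exists for large $L$, $WA=\Id$, and $\cI_\beta(t)^{-1}\preceq V_L(t)\to\cI_\beta(t)^{-1}$ as $L\to\infty$.
\end{lemma}

\begin{proof}
The functional $\nu_t$ is a finite Borel measure on the disjoint union of the domains indexed by $(m,j)$. So the span of the $\varphi_l$ is dense in $L^2(\nu_t)$. For $u\in\R^d$,
\[
u^\T A^\T S_+^{-1}Au=u^\T\cI_\beta u-\min_{v\in\R^L}\big[\nu_t\{(u^\T\ell-v^\T\varphi)^2\}+|v|^2/L\big]\longrightarrow u^\T\cI_\beta u .
\]
Thus $W$ exists for large $L$, and $V_L\preceq WS_+W^\T=(A^\T S_+^{-1}A)^{-1}\to\cI_\beta^{-1}$. Finally, $\nu_t(W\varphi\ell^\T)=WA=\Id$ and the Cauchy--Schwarz inequality give $V_L\succeq\cI_\beta^{-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

The first assertion is Lemma~\ref{l:info}(c). Define $\omega_*=\omega_*(Q,\bar v)\asymp n^{1/(2p+1)}$ by
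\begin{equation}\label{eq:omega}
\frac{\bar v\,\omega_*^{2p+1}}{\pi n}\int_0^1(x^p-x^{2p})\,dx=Q .
\end{equation}
Evaluating the integrals gives
\begin{equation}\label{eq:pinsker}
P^*n^{-2p/(2p+1)}=\frac{\bar v\omega_*}{\pi n}\int_0^1(1-x^p)\,dx=\frac Q{\omega_*^{2p}}+\frac{\bar v\omega_*}{\pi n}\int_0^1(1-x^p)^2dx .
\end{equation}
An interval $I$ has $|I|\omega/\pi+O(1)$ basis functions of frequency at most $\omega$.

We use the following form of the van Trees inequality \citep{gill,gassiat}. Let a family be continuously differentiable in quadratic mean in a real parameter $s$, with information $i(s)$ per observation. Let $s$ have a smooth compactly supported prior density with Fisher information $i_0$. Then every estimator of $c_0+c_1s$ based on $n$ observations has Bayes quadratic risk at least $c_1^2/\{nE\,i(s)+i_0\}$.

\begin{proof}[Proof of (i)]
\emph{Step 1: the prior.} Fix $\kappa\in(0,1/4)$ and divide $[0,1]$ into $N_0$ equal intervals. Let the average of $\cI_{\beta_0}$ over the interval $I$ have orthonormal eigenvectors $u_{Il}$ and eigenvalues $1/v_{Il}$, for $l\le d$. By Lemma~\ref{l:info} the $v_{Il}$ are bounded above and away from zero, and $\bar v_0=\sum_{I,l}|I|v_{Il}\to\bar v$ as $N_0\to\infty$. Choose a smooth function $\chi$ with values in $[0,1]$ that vanishes near the endpoints of every $I$ and satisfies $\int_I(1-\chi)\le\kappa|I|$. Constants in this proof may depend on $\kappa$ and $N_0$.

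Put $\omega=\omega_*\{(1-\kappa)Q,\bar v_0\}$. For each index $a=(I,l,k)$ with $\kappa\omega<\omega_{Ik}<\omega$, write
\[
e_a=e_{Ik}u_{Il},\qquad \omega_a=\omega_{Ik},\qquad v_a=v_{Il},\qquad \sigma_a^2=\frac{v_a}n\{(\omega/\omega_a)^p-1\}.
\]
Let the $Z_a$ be independent, with a common smooth compactly supported density of mean zero, variance one and Fisher information at most $1+\kappa$. A smoothly truncated and rescaled normal density has these properties. The prior is
\[
\beta=\beta_0+\chi h,\qquad h=\sum_a\theta_ae_a,\qquad\theta_a=\sigma_aZ_a .
\]

Always $\|\chi h\|_\infty\le\delta_n:=C\omega n^{-1/2}\to0$ and $\|\chi h\|^2\le C\omega/n$. All frequencies exceed $\kappa\omega$, so Leibniz's rule gives
\[
\|(\chi h)^{(p)}\|^2\le\{1+O(1/\omega)\}\sum_a\theta_a^2\omega_a^{2p}.
\]
By \eqref{eq:omega}, this sum has mean at most $(1-\kappa)Q+o(1)$. It has $O(\omega)$ independent terms of size $O(1/\omega)$, so its variance tends to zero. Hence $\beta\in\Theta(\delta)$ with prior probability tending to one.

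Project any estimator onto a ball of squared radius $C\omega/n$ about $\beta_0$ that contains the support of the prior. On that support the loss does not increase, and it is $O(\omega/n)$. The minimax risk over $\Theta(\delta)$ is therefore at least the Bayes risk minus $o(\omega/n)$.

\emph{Step 2: the information in one coordinate.} By Lemma~\ref{l:info}, the information $i_a$ for $\theta_a$ satisfies
\[
i_a\le\int e_a^\T\cI_{\beta_0}e_a+2N_0\int c_{\delta_n}+|J_a|,\qquad
J_a=\iint(\chi e_a)(t)^\T\mathcal J_\beta(t,t')(\chi e_a)(t')\,dt\,dt' .
\]
The first term is $1/v_a+o(1)$ uniformly in $a$, by the Riemann--Lebesgue lemma, and the second is $o(1)$. The kernels $e_a(t)e_a(t')^\T$ are orthonormal, so Bessel's inequality gives $\sum_aJ_a^2\le C$. Thus $\sum_a(E|J_a|)^2\le C$, and $E\,i_a\le(1+\kappa)/v_a$ for all but a bounded number of indices.

\emph{Step 3: the Bayes risk.} We have $\|\bar\beta-\beta\|^2\ge\sum_a\langle\bar\beta-\beta,e_a\rangle^2$. The target $\langle\beta,e_a\rangle$ is affine in $\theta_a$, with slope $\int\chi|e_a|^2\ge1-2\kappa$. Apply the van Trees inequality given the other coordinates, and then Jensen's inequality. The Bayes risk is at least
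\[
\frac{(1-2\kappa)^2}{1+\kappa}\sum_a\frac1{n/v_a+\sigma_a^{-2}}-O(n^{-1})
=\frac{(1-2\kappa)^2}{1+\kappa}\,\frac{\bar v_0\omega}{\pi n}\Big\{\int_\kappa^1(1-x^p)\,dx+o(1)\Big\}.
\]
Multiply by $n^{2p/(2p+1)}$, let $n\to\infty$, then $\kappa\downarrow0$ and $N_0\to\infty$, and use \eqref{eq:pinsker}.
\end{proof}

\begin{proof}[Proof of (ii)]
It suffices to bound the risk along an arbitrary sequence $\beta_n\in\Theta(\delta_n)$ with $\delta_n\to0$. We construct an element of $\cV$ for use in \eqref{eq:cand}. Fix $\kappa\in(0,1)$. In this proof $C$ does not depend on $\kappa$.

\emph{Step 1: a partition.} Call a dyadic interval $I$ good if some finite linear combination $\varphi^I$ of the $\varphi_l$, with coefficients in $\R^d$, has two properties. First, at $\beta_0$,
\begin{equation}\label{eq:good}
\sup_{t\in I}|\nu_t(\varphi^I\ell^\T)-\Id|\le\kappa^{p+1},\qquad
\sup_{t\in I}\nu_t(|\varphi^I|^2)\le\frac1{|I|}\int_I\tr\cI_{\beta_0}^{-1}+\kappa .
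\end{equation}
Second, no record has two visits in $I$ at which $\varphi^I\ne0$.

Let $t$ be a Lebesgue point of $\tr\cI_{\beta_0}^{-1}$. Take $\varphi^I=W\varphi$ from Lemma~\ref{l:dense} at $t$, with $L$ so large that $\tr V_L(t)\le\tr\cI_{\beta_0}(t)^{-1}+\kappa/2$. By the continuity in Lemma~\ref{l:chain}, \eqref{eq:good} holds for all short dyadic intervals containing $t$. So does the second property, because gaps between visits are bounded below on the support of a test function. Good intervals therefore cover almost every point, and the maximal ones are disjoint. Keep finitely many of these, of total length at least $1-\kappa$, and complete them to a finite dyadic partition of $[0,1]$. From now on ``good'' refers to the intervals kept. The partition does not depend on $n$.

\emph{Step 2: the candidate.} Choose grid points $\omega\sim\omega_*$ and $\omega'\sim\kappa\omega_*$. On each interval $I$ of the partition put
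\[
T^-=T_{I,\omega',0},\qquad T^+=(T_{I,\omega,0}-T_{I,\omega',0})-\omega^{-p}(T_{I,\omega,p}-T_{I,\omega',p}).
\]
Thus $T^-$ keeps the frequencies up to $\omega'$, and $T^+$ multiplies those in $(\omega',\omega]$ by $1-(\omega_{Ik}/\omega)^p$. For good $I$, let $D^I$ be the combination of the $D_l$ corresponding to $\varphi^I$, and let $\mu$ be its mean density under $\beta_n$. Define
\[
h=\begin{cases}
P_{\beta_n}+T^-(\widetilde\beta_1-P_{\beta_n})+T^+(D^I-P_\mu)&\text{on good intervals},\\
P_{\beta_n}+(T^-+T^+)(\widetilde\beta_1-P_{\beta_n})&\text{on the others}.
\end{cases}
\]
Then $h\in\cV$ for large $n$. Write $h-\beta_n=h_1+h_2+h_3+h_4$, where $h_1=(T^-+T^+-1)\beta_n^\circ$ on every interval. On good intervals,
\[
h_2=T^+(D^I-\mu),\qquad h_3=T^+(\mu-\beta_n)^\circ,\qquad h_4=T^-(\xi_1+\eta_1).
\]
On the others, $h_2=h_3=0$ and $h_4=(T^-+T^+)(\xi_1+\eta_1)$.

\emph{Step 3: the four terms.} The term $h_1$ is the smoothing bias. By \eqref{eq:per},
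\[
\|h_1\|_I\le\omega^{-p}\|(1-T^-)\beta_n^{(p)}\|_I\le\omega^{-p}\{\|(\beta_n-\beta_0)^{(p)}\|_I+o(1)\}.
\]
Hence $\|h_1\|^2\le\{Q+o(1)\}\omega^{-2p}$.

The term $h_2$ has mean zero. By the second property of good intervals,
\[
E|\langle D^I-\mu,e_{Ik}\rangle|^2\le n_1^{-1}\int e_{Ik}(t)^2\,\nu_t(|\varphi^I|^2)\,dt .
\]
Lemma~\ref{l:chain}, \eqref{eq:good} and $n_1\sim n$ then give
\[
E\|h_2\|^2\le\{\bar v+\kappa+o(1)\}\frac\omega{\pi n}\int_0^1(1-x^p)^2dx .
\]

The term $h_3$ contains the selection bias. By \eqref{eq:chain}, $(\mu-\beta_n)^{(p)}=(A_{\beta_n}-\Id)\beta_n^{(p)}+\rho_{\beta_n}$. So \eqref{eq:per} gives
\[
\|h_3\|_I\le(\omega')^{-p}\Big\{\sup_I|A_{\beta_n}-\Id|\,\|\beta_n^{(p)}\|_I+\|\rho_{\beta_n}-\rho_{\beta_0}\|_I+\|(1-T^-)\rho_{\beta_0}\|_I\Big\}.
\]
The last two terms in braces tend to zero, and the supremum is at most $\kappa^{p+1}+o(1)$. Hence $\|h_3\|\le C\kappa\omega^{-p}$ for large $n$.

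Finally, $h_4$ involves at most $C\kappa\omega+O(1)$ basis functions, with multipliers in $[0,1]$. By Lemma~\ref{l:pilot}, $E(\|h_4\|^2\one_{\cG_1\cap\cW})\le C\kappa\omega/n$ for large $n$.

As $h_1$ is deterministic, $E\|h_1+h_2\|^2=\|h_1\|^2+E\|h_2\|^2$. Minkowski's inequality and \eqref{eq:pinsker} now give
\[
\limsup_n\,n^{2p/(2p+1)}E(\|h-\beta_n\|^2\one_{\cG_1\cap\cW})\le\{(P^*)^{1/2}+C\kappa^{1/2}\}^2 .
\]
Apply \eqref{eq:cand} and let $\kappa\downarrow0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:normal} and Proposition~\ref{prop:plug}}

The B-spline Gram matrix is banded, with eigenvalues between $c/q$ and $C/q$ \citep[Chapter 5]{devore}. The inverse of a banded matrix with bounded condition number decays geometrically away from the diagonal \citep{demko}. Since B-splines are local and sum to one,
\begin{equation}\label{eq:kernel}
|K_q(t,s)|\le Cqe^{-cq|s-t|},\qquad cq\le k_q\le Cq,
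\end{equation}
with constants depending only on $z$. Regard the kernels as functions of $s$, and put $K^\Delta=K_q-K_r$. The spline spaces are nested and contain the polynomials of degree $p$. Therefore $K^\Delta$ is orthogonal to these polynomials, and
\begin{equation}\label{eq:orth}
\|K_r\|^2=k_r,\qquad\langle K_r,K^\Delta\rangle=0,\qquad\|K^\Delta\|^2=k_q-k_r .
\end{equation}
We take $t\in(0,1)$ at which Assumption~\ref{a:w} and Lemma~\ref{l:info}(c) hold, and which is a Lebesgue point of $G$, $\Omega$, $\cI_\beta$, every $c_{1/k}$ and every $s\mapsto\nu_s(wXU\varphi_l)$. Almost every $t$ qualifies.

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
(i) Taylor's formula and \eqref{eq:kernel} give the bias bound. The last assertion follows from Lemma~\ref{l:dense} and $k_r/k_q\le C/N$. Since $V_w$ and $V_L$ dominate $\cI_\beta^{-1}\succeq c\,\Id$, the eigenvalues of $\Sigma_n$ are of order $q/n$. From here on constants may depend on $N$ and $L$.

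Let $\mu(s)=\nu_s(\varphi)$. By \eqref{eq:chain}, $\mu^{(p)}$ is bounded, so $\int K^\Delta\mu=O(q^{-p})=O\{(q/n)^{1/2}\}$. Also $\int K^\Delta dD$ has variance $O(q/n)$. Replacing $\widehat W$ by $W$ thus changes $\check\beta(t)$ by $o_p\{(q/n)^{1/2}\}$. Next,
\[
(W\mu-\beta)^{(p)}(s)=\{WA_\beta(s)-\Id\}\beta^{(p)}(s)+W\rho_\beta(s).
\]
This tends to $W\rho_\beta(t)$ as $s\to t$, because $WA_\beta(t)=\Id$. So $W\mu-\beta$ equals a polynomial of degree at most $p$ plus $o(|s-t|^p)$, and \eqref{eq:kernel} gives $\int K^\Delta(W\mu-\beta)=o(q^{-p})$.

Since $\beta'$ is bounded, Lemma~\ref{l:pilot} gives $\int K_r\eta=O_p(n^{-1/2}\log^{3/2}n)=o_p\{(q/n)^{1/2}\}$. Let $\bar K_r$ be the binwise average of $K_r$. We have shown that
\[
\check\beta(t)-\Pi_q\beta(t)=\frac1n\sum_{i=1}^n(Z_i-EZ_i)+o_p\{(q/n)^{1/2}\},
\]
where the $Z_i$ are independent copies of
\[
Z=\sum_j\big\{\bar K_r(t_j)\bar G(t_j)^{-1}w_jX_jU_j+K^\Delta(t_j)W\varphi_{[j]}\big\},
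\]
and $\varphi_{[j]}$ is the value of $\varphi$ at visit $j$.

The kernels have bounded $L^1$ norms. Hence $EZ=O(1)$, and by \eqref{eq:pair} pairs of distinct visits contribute $O(1)$ to $EZZ^\T$. Each remaining term is the integral of a product of two kernels against a product of bounded matrices. The factors that vary with $s$ are $\bar G(s)^{-1}$, $\Omega(s)$, $S_\beta(s)$ and $\nu_s(wXU\varphi^\T)$. By \eqref{eq:kernel}, the choice of $t$ and $q=o(q_0)$, we may replace $\bar G(s)$ by $G(t)$ and the others by their values at $t$, with error $o(q)$. The Poincar\'e and Markov inequalities give $\|\bar K_r-K_r\|\le C(r/q_0)\|K_r\|=o(q^{1/2})$. Now \eqref{eq:orth} yields $\operatorname{var}(Z)=n\Sigma_n+o(q)$.

By H\"older's inequality, \eqref{eq:simplex} and Assumption~\ref{a:fisher}, $E|Z|^{s_0}\le Cq^{s_0-1}$. Lyapunov's ratio is therefore $O\{(q/n)^{s_0/2-1}\}\to0$, and asymptotic normality follows.

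(ii) Let $u\ne0$, $v=\cI_\beta(t)^{-1}u$ and $\theta=sv$ with $|\theta|\le R$. The perturbation is uniformly $O\{(q/n)^{1/2}\}$. By Lemma~\ref{l:info}(a) and (b), \eqref{eq:kernel} and the choice of $t$, the information for $s$ in the whole sample converges to $v^\T\cI_\beta(t)v=u^\T v$, uniformly in $s$. The target has slope $(k_q/n)^{1/2}u^\T v$. Take a prior on $\{s:|sv|\le R\}$ with Fisher information at most $C/R^2$. By the van Trees inequality the lower limit of the normalized risk is at least $(u^\T v)^2/(u^\T v+C/R^2)$. Let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plug}]
Put $r_0=\lceil n^{1/4}\rceil$. Lemma~\ref{l:pilot} gives $\|\Pi_{r_0}(\widetilde\beta-\beta)\|=O_p\{(r_0/n)^{1/2}\}$. By \eqref{eq:kernel}, the supremum norm of this spline is at most $Cr_0^{1/2}$ times its $L^2$ norm, and $\|\Pi_{r_0}\beta-\beta\|_\infty=O(1/r_0)$. Hence
\[
\max_{i,j}|\widehat U_{ij}-U_{ij}|=O_p(n^{-1/4}).
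\]
With the true $w$, $U$ and $\ell$, the mean of each local average converges to its target by the choice of $t$. The summed absolute values for one subject have a finite moment of some order greater than one. By the von Bahr--Esseen inequality, the random error is $O_p(n^{-c}/h_n)=o_p(1)$. Substituting $\widehat w$ and $\widehat U$ changes $\widehat G$ and $\widehat\Omega$ by $o_p(1)$. This proves the first claim.

In a sequential design, $\varpi_k$ equals $f_{t_1,\dots,t_k}(u_1,\dots,u_k)$ times a factor free of $u_k$. So $\varpi_k/\varpi_k^-$ is the conditional density of $U(t_k)$ given $U(t_1),\dots,U(t_{k-1})$, and
\[
\ell_j=-X_j\sum_{k=j}^m\partial_{u_j}\log(\varpi_k/\varpi_k^-).
\]
Where $\varphi\ne0$, the number of visits is bounded and $(\bt,U)$ lies in a compact set. On compact sets the kernel estimators and their first derivatives in $u$ converge uniformly in probability. Indeed, their bias vanishes by continuity. Their random error is $O_p(n^{-1/2}\log^Cn)$ by Hoeffding's inequality on a grid of polynomial size. The use of residuals adds $O_p(n^{-1/4}\log^Cn)$, because the kernel is smooth. The limits $\varpi_k$ and $\varpi_k^-$ are bounded away from zero on compact sets. Thus $\widehat\ell-\ell\to0$ in probability, uniformly over the visits with $\varphi\ne0$, and $\widehat A\to A$ in probability.
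\end{proof}

\end{document}
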